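\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\I}{\mathrm{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\allX}{\underline{\mathbf{X}}}
\newcommand{\uX}{\underline{X}}
\newcommand{\calF}{\mathcal{F}}

\title{A Short Proof of the Greedy Bound for Bounded Degree\\ Approximations of Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-paragraph proof of the theorem of Quinn, Pinar, and Kiyavash that greedy parent selection is near-optimal in greedily-submodular networks. The proof keeps the classical gap recursion and derives it from a single inequality, obtained by restarting the search with fewer candidates. It has no case distinction. The same inequality yields their comparison of optimal parent sets of different sizes, which previously required solving a linear program. We also show that the resulting constant is exact. Finally, we show that the stated extension of the theorem to connected approximations is false, and that it holds after losing a factor of two.
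\end{abstract}

\section{Introduction}

A large network of interacting processes is easier to study when each process is assigned only a few parents. Directed information measures how well a set of parents predicts its child. The best approximation in Kullback--Leibler divergence is the one that maximizes the sum of these values over the network \citep{qkc13,qpk15}. Finding the best $K$ parents by exhaustive search is expensive, so it is natural to choose them greedily.

Directed information need not be submodular, and the classical analysis of the greedy search does not apply to it. \citet{qpk15} work instead with \emph{greedy submodularity}: within any pool of candidates, each greedy step gains at most $\alpha$ times as much as the step before. Their main guarantee, Theorem~14 of that paper, is that $L$ greedily chosen parents capture at least the fraction
\[
1-\exp\left(\frac{-L}{1+\alpha+\dots+\alpha^{K-1}}\right)
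\]
of the directed information of the best $K$ parents. This paper simplifies the proof.

\subsection{Our Contributions}

We prove the guarantee for all $\alpha>0$ and all $K$ and $L$, directly from the definition. The original proof \citep[Appendix~B]{qpk15} is written for disjoint greedy and optimal sets and leaves the other case to the reader. It introduces a family of orderings of the optimal set, states two auxiliary inequalities for them, and combines these in a chain-rule expansion. Here that bookkeeping is replaced by one restart of the search, which gives one inequality, \eqref{eq:key}, whatever the overlap.

Allowing overlap also removes a second proof. Corollary~15 of \citet{qpk15} compares optimal parent sets of two sizes. Their Appendix~C obtains it by solving a linear program in three lemmas, assuming $\alpha>1$. It turns out to be the case of \eqref{eq:key} in which the overlap is complete, and it follows for every $\alpha>0$ from a telescoping product.

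We do not claim a new strategy for the main bound. The gap recursion is that of \citet{nwf78}, and \citet{qpk15} already apply their hypothesis to the union of the optimal set and a greedy prefix. What we add is a shorter, complete argument that serves for both results.

Two further results mark the limits of the bound, and the short proof uses neither. Its constant is attained for every choice of parameters. The corresponding claim for connected approximations, Theorem~18 of \citet{qpk15}, fails as stated, and we prove a corrected version.

\subsection{Related Work}

\citet{nwf78} established the ratio $1-1/e$ for monotone submodular functions by showing that each greedy step closes a fixed fraction of the gap to the optimum. \citet{dk11} extended this using the submodularity ratio. \citet{bbkt17} added curvature and gave tight examples. Recently, \citet{npa26} derived several such guarantees from a common recursion.

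The closest bound outside the network setting is that of \citet{wmwp16}, later refined by \citet{st17}. It also involves a geometric sum in $\alpha$. Its hypothesis is that adding any element to any set multiplies every other gain by at most $\alpha$, which is stronger than greedy submodularity. Under greedy submodularity alone, the only earlier argument we know is the one in \citet{qpk15}. A later article by the same authors concerns optimal connected approximations \citep{qpk17}. All of our statement numbers and comments refer to the 2015 preprint.

Our tight example adapts the type of example used by \citet{nwf78} and \citet{bbkt17}. To turn it into a network we use the fact that secret sharing realizes every monotone set function with values in $[0,1]$ that vanishes on the empty set. This is essentially due to \citet{fhkp14}, and we include a proof by the standard parity construction \citep{bl88}.

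\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} contains the short proof and its consequences, and Section~\ref{sec:concl} gives a summary. The two supplementary results are proved in the appendices.

\section{Notation and Information-Theoretic Definitions}\label{sec:notation}

\begin{itemize}
\item The network consists of $m\ge2$ finite-alphabet processes $\X_1,\dots,\X_m$ at times $1,\dots,n$, with joint distribution $P_{\allX}$. Let $[m]:=\{1,\dots,m\}$. For $S\subseteq[m]$, write $\allX_S$ for the processes indexed by $S$ and $\uX_S^{t-1}$ for their values before time $t$. Information is measured in bits.

\item For a target $\Y=\X_i$, the candidate parents are $V:=[m]\setminus\{i\}$. The \emph{value} of $S\subseteq V$ is the directed information
\[
f(S):=\I(\allX_S\to\Y)=\sum_{t=1}^n \I(\uX_S^{t-1};Y_t\mid Y^{t-1}).
\]
We write $f_i$ when the target varies.

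\item The \emph{gain} of $j\in V\setminus S$ at $S$ is $f(S\cup\{j\})-f(S)$. By the chain rule for mutual information, it equals
\[
\I(\X_j\to\Y\,\|\,\allX_S)=\sum_{t=1}^n \I(X_j^{t-1};Y_t\mid Y^{t-1},\uX_S^{t-1})\ge0.
\]
Thus $f$ is nondecreasing and $f(\emptyset)=0$. The main proof needs no other fact about information.

\item The \emph{greedy search} on a \emph{pool} $W\subseteq V$ starts from $\emptyset$ and repeatedly adds the remaining element of $W$ with the largest gain, until it reaches $W$. Ties go to the smallest index.

\item For $\alpha>0$, let $\beta_k:=1+\alpha+\dots+\alpha^{k-1}$, with $\beta_0:=0$.
\end{itemize}

\section{Near-Optimal Bounded In-Degree Approximations}\label{sec:main}

We treat a single target first and then the whole network.

\subsection{Greedy Submodularity}

\begin{definition}[{\citealp[Definition~11]{qpk15}}]\label{def:gs}
The distribution $P_{\allX}$ is \emph{greedily-submodular} with constant $\alpha>0$ if, for every target and every pool $W$, the successive gains $g_1,\dots,g_{|W|}$ of the greedy search satisfy $g_{j+1}\le\alpha g_j$ for $1\le j<|W|$.
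\end{definition}

\begin{assumption}\label{as:gs}
Definition~\ref{def:gs} holds for $P_{\allX}$ with constant $\alpha$.
\end{assumption}

Theorem~14 of \citet{qpk15} is the outer inequality below, for the pool $V$, an optimal $A$, and $L\le K$.

\begin{theorem}\label{thm:main}
Let $A\subseteq V$ have $K\ge1$ elements, and let $B$ consist of the first $L$ choices of the greedy search on any pool containing $A$. Under Assumption~\ref{as:gs},
\[
\I(\allX_B\to\Y)\;\ge\;\Bigl(1-(1-1/\beta_K)^L\Bigr)\,\I(\allX_A\to\Y)\;\ge\;\Bigl(1-e^{-L/\beta_K}\Bigr)\,\I(\allX_A\to\Y).
\]
\end{theorem}

\begin{proof}
Suppose the search has chosen $S$ and is about to gain $g$. Shrink the pool to $S\cup A$ and restart. No chosen element was removed, so the search again begins with $S$, and it then reaches $S\cup A$ in $k:=|A\setminus S|\le K$ steps. The first of these gains at most $g$, the best gain in the larger pool, so by Assumption~\ref{as:gs} they gain at most $g,\alpha g,\dots,\alpha^{k-1}g$. Hence
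\begin{equation}\label{eq:key}
f(A)\;\le\; f(S\cup A)\;\le\; f(S)+\beta_k\,g .
\end{equation}
Each step of the original search therefore takes the gap $\delta=f(A)-f(S)$ to $\delta-g\le(1-1/\beta_K)\,\delta$. The gap starts at $f(A)$, and $0\le1-1/\beta_K\le e^{-1/\beta_K}$, so $L$ steps give both inequalities.
\end{proof}

The proof allowed $k$ to stay at $K$. If the pool is $A$ itself, then $k$ drops at every step, and \eqref{eq:key} gives Corollary~15 of \citet{qpk15}. For $\alpha\ne1$, the coefficient below equals their $(\alpha^L-1)/(\alpha^K-1)$.

\begin{corollary}\label{cor:sizes}
Let $A_L$ and $A_K$ be optimal parent sets of sizes $1\le L\le K$. Under Assumption~\ref{as:gs},
\[
\I(\allX_{A_L}\to\Y)\;\ge\;\frac{\beta_L}{\beta_K}\,\I(\allX_{A_K}\to\Y).
\]
\end{corollary}

\begin{proof}
Let $B$ be the first $L$ choices on the pool $A=A_K$. By \eqref{eq:key}, the gap $f(A)-f(B)$ is at most $f(A)$ times
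\[
\prod_{k=K-L+1}^{K}\Bigl(1-\frac1{\beta_k}\Bigr)
=\prod_{k=K-L+1}^{K}\frac{\alpha\beta_{k-1}}{\beta_k}
=\frac{\alpha^L\beta_{K-L}}{\beta_K}
=1-\frac{\beta_L}{\beta_K}.
\]
Finally, $f(A_L)\ge f(B)$ by optimality.
\end{proof}

The first coefficient in Theorem~\ref{thm:main} appears as an intermediate step in the original proof. It cannot be improved.

\begin{proposition}\label{prop:tight}
For every $\alpha>0$ and $K,L\ge1$, some network satisfying Assumption~\ref{as:gs} has a target whose best $K$ parents have value $1$ and whose first $L$ greedy parents have value $1-(1-1/\beta_K)^L$.
\end{proposition}

Appendix~\ref{app:tight} constructs the network.

\begin{remark}[Conventions]
\citet{qpk15} print their condition as $g_j\le\alpha g_{j-1}$ for $1\le j<|W|$, which refers to an undefined $g_0$ and omits the last step. Definition~\ref{def:gs} is the form that their proofs use. They do not specify how ties are broken. Any fixed priority order works above. If the condition is instead required for every resolution of ties, then so is the conclusion, because each run is produced by the priority order that lists its own choices first.
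\end{remark}

\subsection{The Unconstrained Problem}

When only the in-degrees are constrained, each node selects its parents separately. This gives Theorem~16 of \citet{qpk15}.

\begin{corollary}\label{cor:network}
For each target $\X_i$, let $B(i)$ be its first $L$ greedy parents and let $A(i)$ be any set of at most $K$ parents, where $1\le K,L\le m-1$. Under Assumption~\ref{as:gs},
\[
\sum_{i=1}^m f_i(B(i))\;\ge\;\Bigl(1-(1-1/\beta_K)^L\Bigr)\sum_{i=1}^m f_i(A(i)).
\]
\end{corollary}

\begin{proof}
Enlarge each $A(i)$ to size $K$, which cannot lower its value, and sum Theorem~\ref{thm:main} over the targets.
\end{proof}

\subsection{Connected Graphs}

A \emph{connected} approximation of in-degree $K$ contains a directed spanning tree. Its root has no parents, and every other node has $K$ parents. The value of an approximation is the sum of the values of its parent sets.

Algorithm~4 of \citet{qpk15} builds one of in-degree $L$. For each $j\ne i$, it forms $\widetilde B(i,j)$ by starting from $\{j\}$ and adding $L-1$ parents of $\X_i$ greedily. It gives the edge $j\to i$ the weight $f_i(\widetilde B(i,j))$ and finds a directed spanning tree of maximum weight. Each tree edge $j\to i$ then assigns the parent set $\widetilde B(i,j)$ to node $i$.

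Their Theorem~18 asserts that the output has at least $1-e^{-L/\beta_K}$ times the value of the best connected approximation of in-degree $K$. The argument applies their Theorem~14 to searches whose first choice is forced, and Definition~\ref{def:gs} does not cover such searches. The assertion fails in the following network.

\begin{example}\label{ex:pairs}
Let $n=2$, let $m\ge4$ be even, and split the nodes into pairs $\{i,i'\}$. Let the $X_{i,1}$ be independent fair bits and set $X_{i,2}=X_{i',1}$. Then $f_i(S)$ is $1$ if $i'\in S$ and $0$ otherwise. Every greedy gain after the first is zero, so Assumption~\ref{as:gs} holds for every $\alpha>0$.

Take $L=1$ and $K=2$. A tree contains at most one edge within each pair, so the output has value at most $m/2$. On the other hand, take the path $1\to2\to\dots\to m$ and give each non-root node two parents that include its predecessor and its partner. This connected approximation has value $m-1$. For $m=8$ and $\alpha=1/10$, the ratio is at most $4/7<0.58$, whereas $1-e^{-1/1.1}>0.59$.
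\end{example}

The guarantee survives at the cost of a factor of two.

\begin{theorem}\label{thm:connected}
Let $1\le K,L\le m-1$. Under Assumption~\ref{as:gs}, for any parent sets $A(i)$ of size at most $K$, the output of the algorithm above has value at least
\[
\frac12\Bigl(1-(1-1/\beta_K)^L\Bigr)\sum_{i=1}^m f_i(A(i)).
\]
\end{theorem}

Appendix~\ref{app:connected} derives this from Corollary~\ref{cor:network}. Letting $m\to\infty$ and $\alpha\to0$ in Example~\ref{ex:pairs} shows that no larger absolute constant can replace $1/2$. That example has $L<K$, and we do not determine the best constant for $L=K$.

\section{Conclusion}\label{sec:concl}

Restarting the greedy search on a smaller pool gave one inequality. That inequality proved both the near-optimality of greedy parent sets and the comparison between optimal parent sets of different sizes. The constant for greedy parent sets is exact. It carries over unchanged to unconstrained network approximations, and within a factor of two to connected ones.

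\appendix

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

A lemma reduces the problem to finding a set function.

\begin{lemma}\label{lem:realize}
Let $h:2^V\to[0,1]$ be nondecreasing with $h(\emptyset)=0$. There are processes $\Y$ and $\X_j$, $j\in V$, such that $\I(\allX_S\to\Y)=h(S)$ for all $S\subseteq V$, and every directed information into an $\X_j$ is zero.
\end{lemma}

\begin{proof}
Let $U$ be a fair bit and, independently, let $T$ be uniform on $(0,1]$. The random family $\calF:=\{R\subseteq V:h(R)\ge T\}$ takes finitely many values, is closed under supersets, and omits $\emptyset$. Given $(U,\calF)$, independently for each $R\in\calF$, draw bits $(Z_{R,j})_{j\in R}$ uniformly subject to having parity $U$. Take $n=2$. Let $X_{j,1}$ consist of $\calF$ and the bits $Z_{R,j}$ with $j\in R\in\calF$. Let $Y_2=U$, and let $Y_1$ and all $X_{j,2}$ be constant.

Directed information into $\X_j$ vanishes because $X_{j,2}$ is constant. Now fix $S\ne\emptyset$ and condition on $\calF$, which is independent of $U$. If $S\in\calF$, the bits held by $S$ determine $U$. Otherwise $S$ misses an element of every $R\in\calF$, and its bits are independent of $U$. Hence
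\[
\I(\allX_S\to\Y)=\I(\uX_S^{1};U\mid\calF)=\Pr(S\in\calF)=h(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $B=\{1,\dots,L\}$, $A=\{L+1,\dots,L+K\}$, and $V=A\cup B$. Put $q:=1-1/\beta_K=\alpha\beta_{K-1}/\beta_K$, so that $0\le q\le\alpha$. For a set $S$ with $a$ elements of $A$ and $b$ elements of $B$, define, with $0^0:=1$,
\[
h(S):=1-q^{b}\Bigl(1-\frac{\beta_a}{\beta_K}\Bigr),
\qquad
u(S):=\frac{q^{b}\alpha^{a}}{\beta_K}.
\]
At $S$, an element of $A$ gains $u(S)$, and an element of $B$ gains $u(S)\beta_{K-a}/\beta_K\le u(S)$. Thus $h$ is nondecreasing, $h(\emptyset)=0$, and $h(A)=1$ is its maximum.

Consider a greedy step from $S$ in any pool. If it adds an element of $A$, it gains $u(S)$ and multiplies $u$ by $\alpha$, so the next gain is at most $\alpha u(S)$. If it adds an element of $B$, it multiplies the gain of every remaining candidate by $q\le\alpha$, and none of those gains exceeded the one just taken. In both cases the next gain is at most $\alpha$ times the current one. The network of Lemma~\ref{lem:realize} therefore satisfies Assumption~\ref{as:gs}, since its other targets have only zero gains.

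While $a=0$, all candidates tie. The search on $V$ therefore begins with $B$, and $h(B)=1-q^L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:connected}}\label{app:connected}

The argument is the standard one of choosing an incoming edge at every node and then breaking cycles; compare \citet{edm67}.

\begin{proof}
Let $b(i)$ be the first greedy choice for the target $\X_i$. Forcing this choice changes nothing, so $\widetilde B(i,b(i))$ is the set $B(i)$ of Corollary~\ref{cor:network}. The $m$ edges $b(i)\to i$ thus have total weight $\sum_i f_i(B(i))$.

These edges enter each node exactly once and include no loop. Their cycles are therefore disjoint and have at least two edges each. Delete a lightest edge from each cycle. This keeps at least half of the total weight and leaves a forest of directed trees. Add edges from one root to all the other roots. Since weights are nonnegative, the resulting spanning tree has weight at least $\frac12\sum_i f_i(B(i))$. The value of the output is the maximum weight of a spanning tree, so Corollary~\ref{cor:network} gives the claim.
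\end{proof}

\end{document}
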